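# Exponential Error Growth in Cyclic Scaled Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled coordinate descent minimizes a positive definite quadratic over the span of the iterate and one coordinate vector. Rusu's algorithm tracks the quadratic form of the iterate by a recurrence and has a safeguard against ill-conditioned steps. We show that no safeguard threshold makes it stable under cyclic selection. For every large $n$ we construct an $n\times n$ problem with condition number polynomial in $n$, and a starting vector, for which the product of the scaling factors is of order $e^n$. Suppose that the initial scaling is too large by a relative amount $Ce^{-2n}$ and that all other operations are exact. Then, for as long as the algorithm does not break down, the relative error stays above $1/2$, and after polynomially many steps every iterate is worse than the zero vector. The exponent is optimal within a class of problems with two isolated small eigenvalues. We also prove an upper bound for arbitrary positive definite problems in the same single-error model. For a fixed threshold, and polynomially bounded condition number and ratio of optimal to initial objective value, the amplification is at most $e^{O(n\log n)}$ under cyclic selection and is polynomial under greedy selection.

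## 1 Introduction

Coordinate descent methods are widely used because each step is cheap and needs little state [1]. For a symmetric positive definite $A\in\mathbb R^{n\times n}$ and $b\ne0$, consider

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\tfrac12x^TAx-b^Tx .$$

Cyclic coordinate descent converges from every starting point, so it forgets an isolated arithmetic error.

Scaled Coordinate Descent (SCD), proposed by Rusu [2], takes the step $x^+=\beta x+\alpha e_i$ with both parameters optimal. Zverovich, Hutchings and Gauthier [3] had earlier studied this plane search with greedy selection. The step depends on $x^TAx$, which Algorithm 1 of [2] tracks by a scalar recurrence. That algorithm also switches to a different update when the condition number of the normalized $2\times2$ subproblem exceeds a threshold $\kappa_{\max}$. The convergence results of [2, 3] assume exact arithmetic. We ask how far they extend to inexact arithmetic, especially for cyclic selection, which is among the best rules in the experiments of [2].

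The drift of recursively updated quantities is a classical concern for Krylov methods [4, 5]. A closer analogy for our results is Gaussian elimination, where partial pivoting bounds every multiplier but still allows a growth factor $2^{n-1}$ [6, 7]. For SCD the role of the growth factor is played by the product of the scalings $\beta$.

Several ingredients come from earlier work. Sun and Ye [8] used matrices close to the all-ones matrix, and their Fourier modes, to make ordinary cyclic descent polynomially slow. Our example starts from the same matrix. Our sharp constant comes from the isoperimetric inequality for polygons [9]. Our upper bound adapts a residual estimate of Kearns, Roth and Ryu [10] for sequential least squares, and it uses a recurrence familiar from greedy approximation [11].

In this paper, we compute the growth factor of cyclic SCD for problems with two isolated small eigenvalues and a start near the corresponding plane. The unscaled iterate follows a logarithmic spiral (Proposition 3), and we find the largest possible pitch (Proposition 4). This leads to the main result, Proposition 5: on a polynomially conditioned problem, one relative error of size $Ce^{-2n}$ destroys convergence, whatever the threshold. An error $e^{-n}$ suffices when the starting vector is $b$. Proposition 6 shows that the exponent $2n$ is optimal in this class. Proposition 7 gives an upper bound for all positive definite problems under essentially cyclic or greedy selection.

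## 2 Error propagation in scaled coordinate descent

Write $x^\star=A^{-1}b$, $\omega^\star=b^Tx^\star=\|x^\star\|_A^2$ and $r=Ax-b$. Norms without a subscript are Euclidean. The relative error is

$$\operatorname{err}(x)=\|x-x^\star\|_A/\|x^\star\|_A,$$

so $\operatorname{err}(0)=1$.

### 2.1 Preliminaries on the algorithm

Given a starting vector $z$ with $b^Tz\neq0$, Algorithm 1 of [2] begins with the state

$$\hat x=\frac{b^Tz}{z^TAz}\,z,\qquad \hat\omega=b^T\hat x\in(0,\omega^\star].$$

At a state $(x,\omega)$ it selects $i$ and computes $d=A_{ii}$, $\eta=(Ax)_i$ and $r_i=\eta-b_i$. If

$$\eta^2\le\Big(\frac{\kappa_{\max}-1}{\kappa_{\max}+1}\Big)^2d\,\omega,\tag{1}$$

it takes the plane search step, and we set $\iota=0$. Otherwise it takes the safeguarded step, which is an ordinary coordinate step followed by a scaling, and we set $\iota=1$. The two branches can be written together:

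$$D=d\omega-\eta^2+\iota b_i^2,\qquad \beta=1+\frac{\eta r_i}{D},\qquad \alpha=-\frac{r_i}{d}\Big(1+\frac{\eta(\eta-\iota b_i)}{D}\Big),\tag{2}$$

$$x^+=\beta x+\alpha e_i,\qquad \omega^+=\beta\omega+\alpha b_i .$$

We say that the algorithm *breaks down* if $D\le0$, and we end the run there. This can happen only in the safeguarded step, where $D/d$ is the algorithm's value for the squared norm $\|x-(r_i/d)e_i\|_A^2$.

### 2.2 The effect of one rounding error

For $0\le\varepsilon\le1$, the *$\varepsilon$-run* computes the initial scaling coefficient with relative error $+\varepsilon$ and performs all other operations exactly. It therefore starts from

$$x^{(0)}=(1+\varepsilon)\hat x,\qquad \omega_0=(1+\varepsilon)\hat\omega .$$

The $0$-run is the *exact run*. Let $\beta_k$ be the scaling in step $k$. We define the *growth factor* and the *defect* of a run by

$$\sigma_k=\beta_1\cdots\beta_k,\qquad q_k=\|x^{(k)}\|_A^2-\omega_k .$$

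**Proposition 1 (Propagation of the defect).** Until breakdown, every $\varepsilon$-run satisfies $\omega_k=b^Tx^{(k)}$ and

$$\Delta:=\omega^+-\omega=\frac{r_i^2}{d}\Big(1+\frac{\eta^2}{D}\Big)\ge0,\tag{3}$$

$$q_k=(x^{(k)})^Tr^{(k)}=\varepsilon\,\omega_0\,\sigma_k^2,\tag{4}$$

$$\|x^{(k)}-x^\star\|_A^2=\omega^\star-\omega_k+q_k .\tag{5}$$

If $\omega_K>2\omega^\star$, then every iterate with $k\ge K$ has $\operatorname{err}(x^{(k)})>1$.

**Proof.** The update preserves $\omega=b^Tx$.

For $\iota=0$, formula (2) gives $\beta\omega+\alpha\eta=\omega$ and $\beta\eta+\alpha d=b_i$. In particular, $\omega^+=\omega-\alpha r_i$.

For $\iota=1$, it gives $\alpha=-\beta r_i/d$, $D=d\omega-2\eta r_i+r_i^2$ and $\omega^+=\beta^2D/d$.

In both cases we obtain (3) and the identity $\beta^2\omega+2\alpha\beta\eta+\alpha^2d=\omega^+$. Hence $q^+=\beta^2q$, and $q_0=\varepsilon\omega_0$ gives (4). Expanding the square gives (5). Finally, if $\omega_K>2\omega^\star$ and $k\ge K$, then

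$$\omega^\star<\omega_k-\omega^\star=b^T(x^{(k)}-x^\star)\le\omega^\star\operatorname{err}(x^{(k)}).\qquad\blacksquare$$

## 3 Theoretical aspects of cyclic selection

In this section the coordinates are visited in the order $1,\dots,n$, and $\kappa_{\max}\ge1$ is arbitrary.

### 3.1 Problems with two small eigenvalues

Let $R\ge n\ge3$ and $0<\lambda\le R^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. We make two assumptions.

**(H1)** $A=A_0+E\succeq\lambda I$ with $\|E\|\le R\lambda$. The matrix $A_0$ is positive semidefinite with unit diagonal. Its kernel $\mathcal N$ is a plane, and its nonzero eigenvalues are at least $1/R$.

**(H2)** $\|b\|\le R\lambda$, $\ \hat\omega\ge\lambda/R$ and $\hat x^TA_0\hat x\le\lambda^2$.

They imply $\lambda/R\le\omega^\star\le R^2\lambda$.

We write $O_R(Y)$ for a quantity of norm at most $R^CY$, where $C$ is absolute and independent of $C_0$. For fixed $a>0$, taking $C_0$ large makes $O_R(\lambda^a)$ smaller than any prescribed power of $1/R$. We use this finitely many times.

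Let $M$ be the lower triangular part of $A_0$, including the diagonal. Then

$$\|M\|\le n,\qquad 2t^TMt=\|t\|^2+t^TA_0t\quad\text{for all }t.\tag{6}$$

Call a state *admissible* if

$$\omega\ge\lambda/R,\qquad 0\le q\le R^{12}\omega^4/\lambda^3,\qquad x^TA_0x\le\lambda^{3/2}.$$

By (H2), the initial state of every $\varepsilon$-run is admissible.

**Proposition 2 (Behavior of one sweep).** Assume (H1) and (H2). A sweep from an admissible state with $\omega\le2\omega^\star$ does not break down and ends at an admissible state. Each of its steps has $\eta^2/(d\omega)=O_R(\lambda^{1/3})$. Each of its iterates is within $O_R(\lambda^{3/4})$ of the initial vector $x$ in the $A$-norm.

The final vector is $x^+=s(x+t)$, where $s=1+O_R(\lambda^{1/3})$ is the product of the $n$ scalings and $t=O_R(\lambda^{3/4})$. With $r=Ax-b$,

$$Mt=-r+O_R(\lambda^{1/3}\|t\|),\qquad \omega^+-\omega=\big(1+O_R(\lambda^{1/3})\big)\|t\|^2.\tag{7}$$

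In particular, $\|r\|\le2n\|t\|$.

**Proof.** We have $\|x\|_A^2=\omega+q=O_R(\lambda)$. Therefore $x=O_R(1)$ and $r=A_0x+O_R(\lambda)=O_R(\lambda^{3/4})$.

*The steps of the sweep.* Number the steps $1,\dots,n$. After $j$ of them the iterate is $s_j(x+t^{[j]})$, where

$$s_j=\beta_1\cdots\beta_j,\qquad t_j=\alpha_j/s_j,\qquad t^{[j]}=(t_1,\dots,t_j,0,\dots,0)^T.$$

We prove by induction that $s_j\in[\frac12,2]$ and $\|t^{[j]}\|\le\lambda^{2/3}$.

Suppose that this holds before step $j$. Every step $l\le j$ then has $\eta_l=O_R(\lambda^{2/3})$ and $d=1+O_R(\lambda)$. The stored scalar is at least $\lambda/R$, so $D\ge\lambda/(2R)$. In either branch, (2) gives

$$\alpha_l=-(\eta_l-b_l)\big(1+O_R(\lambda^{1/3})\big),\qquad \beta_l-1=O_R(\lambda^{-1/3}|\alpha_l|)=O_R(\lambda^{1/3}).\tag{8}$$

Thus $s_l-1$ is both $O_R(\lambda^{1/3})$ and $O_R(\lambda^{-1/3}\|t^{[j]}\|)$. Substitute these estimates into

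$$(\eta_l-b_l)/s_{l-1}=r_l+(At^{[l-1]})_l+b_l(1-1/s_{l-1}).$$

The result is $(Mt^{[j]})_l=-r_l+O_R(\lambda^{1/3}\|t^{[j]}\|)$ for $l\le j$. Multiplying by $t_l$, summing and using (6) gives $\|t^{[j]}\|\le3\|r\|=O_R(\lambda^{3/4})$.

This closes the induction and proves the first part of (7). The second part follows from (3). Also, $\|(s_j-1)x+s_jt^{[j]}\|_A=O_R(\lambda^{3/4})$. It remains to check admissibility.

*The distance from $\mathcal N$.* Put $F=x^TA_0x$. By (7), $A_0x=-Mt+O_R(\lambda+\lambda^{1/3}\|t\|)$. Using (6) and (H1),

$$(x+t)^TA_0(x+t)\le F-\tfrac12\|t\|^2+O_R(\lambda^2),\qquad F\le R\|A_0x\|^2\le8R^3\|t\|^2+O_R(\lambda^2).$$

Hence $F^+\le s^2\big[(1-\frac1{16R^3})F+O_R(\lambda^2)\big]\le\lambda^{3/2}$.

*The defect.* We have $q^+=s^2q$. If $\|t\|\le2\|b\|$, then $\|Ax\|\le\|b\|+2n\|t\|\le5R^2\lambda$, so

$$q^+\le2\|Ax\|^2/\lambda\le50R^4\lambda\le R^{12}(\omega^+)^4/\lambda^3.$$

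If $\|t\|>2\|b\|$, then $\omega^+=s(\omega+b^Tt)\ge s(\omega-\frac12\|t\|^2)$. Moreover, $\omega^+\ge\omega+0.9\|t\|^2$ and $\|t\|^2/\omega=O_R(\lambda^{1/2})$. Multiplying the two lower bounds gives $(\omega^+)^2\ge s\omega^2$. Thus $q/\omega^4$ does not increase. $\blacksquare$

### 3.2 Geometric interpretation of the growth factor

Choose an orthonormal basis $u,v$ of $\mathcal N$, put $V=[u\ \ v]$, and define

$$\chi=v^T(M-M^T)u,\qquad \Pi=V(V^TMV)^{-1}V^TM .$$

By (6), $\Pi$ is a well-defined projector onto $\mathcal N$ with $\|\Pi\|\le2n$. It satisfies $y^TM\Pi=y^TM$ for $y\in\mathcal N$.

On the half-plane $\{y\in\mathcal N:b^Ty>0\}$ use polar coordinates $y=\rho(u\cos\phi+v\sin\phi)$, with $\phi$ in an interval of length $\pi$. Set

$$\Psi(y)=\log\rho-\chi\phi .$$

The level curves of $\Psi$ are logarithmic spirals, and we call $\chi$ their *pitch*. The next result says that, in the exact run, the unscaled vector $x^{(k)}/\sigma_k$ follows one of them.

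**Proposition 3 (Spiral law).** Assume (H1) and (H2), and let $m\ge0$. If $\varepsilon>0$, assume also that $\omega_{ln}\le2\omega^\star$ and $\operatorname{err}(x^{(ln)})\ge1/R$ for $0\le l<m$. Then the first $m$ sweeps do not break down, and

$$\log\sigma_{mn}=\Psi(\Pi x^{(mn)})-\Psi(\Pi x^{(0)})+Z+O_R(\lambda^{1/3}),\tag{9}$$

where $0\le Z=O_R(\varepsilon\max_{l<m}\sigma_{ln}^2)$.

If $\varepsilon>0$, then $m=O_R(1/\lambda)$. If $\varepsilon=0$, then $x^{(k)}\to x^\star$ and $\sigma_k$ has a limit $\sigma_\infty>0$.

**Proof.** Proposition 2 applies to each of the $m$ sweeps. For $\varepsilon=0$, the condition $\omega\le2\omega^\star$ follows from (5).

Consider one sweep and put $y=\Pi x$. Admissibility gives $x-y=O_R(\lambda^{3/4})$. Hence

$$b^Ty\ge\lambda/(2R),\qquad 1/(2R^2)\le\rho=O_R(1).\tag{10}$$

The same bounds hold on the segment from $y$ to $y+\Pi t$, and at $\Pi x^+$. The Hessian of $\Psi$ on that segment is therefore $O_R(1)$.

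For $h\in\mathcal N$ we have $2y^TMh=y^Th+y^T(M-M^T)h$. In polar coordinates this reads $d\Psi(y)[h]=2y^TMh/\rho^2$. By (7) and $x^Tr=q$,

$$y^TM\Pi t=y^TMt=-q+O_R(\lambda^{1/3}\|t\|).$$

Since $\Pi x^+=s(y+\Pi t)$, Taylor's formula gives

$$\Psi(\Pi x^+)=\log s+\Psi(y)-2q/\rho^2+O_R(\lambda^{1/3}\|t\|).$$

Summing proves (9) with $Z=\sum2q/\rho^2$, provided that $\sum\|t\|=O_R(1)$.

To bound this sum, note that

$$\lambda\|x-x^\star\|_A^2\le\|r\|^2\le4n^2\|t\|^2,\qquad \|t\|^2\le2(\omega^+-\omega).\tag{11}$$

If $x=x^\star$, then $t=0$. Otherwise (11) gives

$$\|t\|\le\frac{4n(\omega^+-\omega)}{\sqrt\lambda\,\|x-x^\star\|_A}.$$

For $\varepsilon=0$ we have $\|x-x^\star\|_A=\sqrt{\omega^\star-\omega}$. Comparison with an integral gives $\sum\|t\|\le8n\sqrt{\omega^\star/\lambda}=O_R(1)$. Convergence of $x^{(k)}$ and $\sigma_k$ then follows from (11) and (8).

For $\varepsilon>0$ we have $\|x-x^\star\|_A\ge\sqrt{\omega^\star}/R$, and $\omega$ increases by at most $3\omega^\star$ in total. Again $\sum\|t\|=O_R(1)$. By (11), each sweep increases $\omega$ by at least $\lambda\omega^\star/(8R^4)$, so $m=O_R(1/\lambda)$. The bound on $Z$ follows from (4) and (10). $\blacksquare$

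The term $Z$ is nonnegative, so the defect can only increase the growth needed to reach a given point. This is why we will not need to compare the perturbed trajectory with the exact one.

The next bound is a vector form of the polygonal isoperimetric inequality [9]. We include the usual Fourier proof.

**Proposition 4 (Largest pitch).** Let $n\ge3$, let $A_0\succeq0$ have unit diagonal, and let $u,v$ be orthonormal vectors in its kernel, which may have any dimension at least two. Then $|\chi|\le\cot(\pi/n)$. For $A_0=\mathbf 1\mathbf 1^T$ and

$$u_j=\sqrt{2/n}\,\cos(2\pi j/n),\qquad v_j=\sqrt{2/n}\,\sin(2\pi j/n),\tag{12}$$

we have $\chi=\cot(\pi/n)$.

**Proof.** Write $(A_0)_{jk}=g_j^Tg_k$ with real unit vectors $g_j$. The points $p_j=\sum_{k\le j}(u_k+\mathrm iv_k)g_k$ form a closed polygon, since $p_0=p_n=0$. Expand $p_j=n^{-1/2}\sum_{l=0}^{n-1}c_le^{2\pi\mathrm ijl/n}$. Then

$$\chi=\operatorname{Im}\sum_jp_{j-1}^*p_j=\sum_l\|c_l\|^2\sin\frac{2\pi l}n,\qquad 2=\sum_j\|p_j-p_{j-1}\|^2=4\sum_l\|c_l\|^2\sin^2\frac{\pi l}n .$$

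The bound follows from $|\sin(2\pi l/n)|\le2\cot(\pi/n)\sin^2(\pi l/n)$. In the stated example,

$$\chi=\frac2n\sum_{l=1}^{n-1}(n-l)\sin\frac{2\pi l}n=\cot\frac\pi n.\qquad\blacksquare$$

### 3.3 An exponentially unstable problem

We combine a nearly maximal pitch with a turn through almost $\pi$. Take $u,v$ from (12), put $\lambda=n^{-2C_0}$, and define

$$A_0=\Big(1-\frac1n\Big)\mathbf 1\mathbf 1^T+\frac{I-uu^T-vv^T}{n-2},\qquad A=A_0+\lambda uu^T+n^2\lambda vv^T,\qquad b=\lambda(u+nv).\tag{13}$$

Then $x^\star=u+v/n$, $\ \omega^\star=2\lambda$ and $\kappa(A)\le n^{2C_0+1}$.

**Proposition 5 (Exponential instability).** There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, and apply cyclic SCD to (13) with $z=-u+3v/n$ and any $\kappa_{\max}\ge1$.

i) The exact run converges, and $C^{-1}e^n\le\sigma_\infty\le Ce^n$.

ii) For every $\varepsilon\in[Ce^{-2n},1]$, every iterate of the $\varepsilon$-run has $\operatorname{err}(x^{(k)})>1/2$. There is $K\le n^C$ such that the first $K$ steps do not break down and every iterate with $k\ge K$ has $\operatorname{err}(x^{(k)})>1$.

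iii) If $\kappa_{\max}\ge1+1/n$, the safeguarded step is never used in the exact run or in these $K$ steps.

For $z=b$ the same statements hold, with $ne^{n/2}$ in place of $e^n$ in i) and with $\varepsilon\in[e^{-n},1]$ in ii).

**Proof.** Take $R=n^2$. The matrix $A_0$ has unit diagonal and kernel $\operatorname{span}\{u,v\}$, and its other eigenvalues are at least $1/(n-2)$. We have $\hat x=z/5$ and $\hat\omega=2\lambda/5$. Thus (H1) and (H2) hold.

The pitch is linear in $A_0$. Apply Proposition 4 to $\mathbf 1\mathbf 1^T$ and to $\frac n{n-2}(I-uu^T-vv^T)$. This gives

$$(1-2/n)\cot(\pi/n)\le\chi\le\cot(\pi/n),$$

so $\chi=n/\pi+O(1)$. The polar angles of $x^{(0)}$ and $x^\star$ are $\pi-\arctan(3/n)$ and $\arctan(1/n)$. Hence

$$\Psi(x^{(0)})=-n+O(1),\qquad \Psi(x^\star)=O(1),$$

uniformly in $\varepsilon$. Letting $m\to\infty$ in (9) with $\varepsilon=0$ proves i).

For ii), let $m$ be the first index with $\operatorname{err}(x^{(mn)})\le0.6$ or $\omega_{mn}>2\omega^\star$. By Proposition 3, this index exists, it is $O_R(1/\lambda)$, and no earlier step breaks down.

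Suppose that $x=x^{(mn)}$ has $\operatorname{err}(x)\le0.6$. Write $x=\xi_1u+\xi_2v/n+x_\perp$ with $x_\perp\perp\mathcal N$. Then $(\xi_1-1)^2+(\xi_2-1)^2\le0.72$, so $\xi_1,\xi_2\in[0.15,1.85]$. Admissibility gives $\Pi x_\perp=O_R(\lambda^{3/4})$. Therefore $\Pi x$ has $\rho\in[0.1,2]$ and $\phi=O(1/n)$, and $\Psi(\Pi x)=O(1)$.

Since $Z\ge0$, equation (9) gives $\sigma_{mn}\ge ce^n$ for an absolute constant $c>0$. By (4),

$$\tfrac25c^2\varepsilon e^{2n}\lambda\le q_{mn}=x^TA(x-x^\star)\le1.6\cdot0.6\,\omega^\star<2\lambda .$$

This is impossible when $C\ge5/c^2$.

It follows that $\omega_K>2\omega^\star$ for $K=mn$, and Proposition 1 covers all $k\ge K$. Every earlier sweep starts with relative error above $0.6$. By Proposition 2, the relative error changes by $O_R(\lambda^{1/4})$ within a sweep. This proves ii).

All the steps in iii) have $\eta^2/(d\omega)=O_R(\lambda^{1/3})\le(2n+1)^{-2}$, so they pass the test (1).

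For $z=b$ we have $\hat x=\frac{1+n^2}{1+n^4}(u+nv)$ and $\hat\omega\ge\lambda$. Now $\Psi(x^{(0)})=-\log n-n/2+O(1)$, and the same argument applies. $\blacksquare$

**Remark 1 (Required precision).** In the standard model of floating-point arithmetic [7], the $\varepsilon$-run is an allowed execution whenever $\varepsilon$ is at most the unit roundoff. Any guarantee in that model that cyclic SCD reaches relative error $1/2$ without breakdown therefore needs at least $2n\log_2e-O(1)$ bits. This holds even though $\log\kappa(A)=O(\log n)$ and the normalized Gram matrices tested in the first $K$ steps all have condition number at most $1+1/n$.

The exponents $n$ and $2n$ cannot be increased within the class of Section 3.1.

**Proposition 6 (Sharpness for two small eigenvalues).** Under (H1) and (H2), the exact cyclic run has $\sigma_k=O_R(e^n)$ for all $k$. There is an absolute constant $C_1$ such that every cyclic $\varepsilon$-run with $\varepsilon\le R^{-C_1}e^{-2n}$ reaches relative error below $1/R$ without breakdown.

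**Proof.** The angle $\phi$ varies by less than $\pi$, and $\pi|\chi|\le\pi\cot(\pi/n)<n$. By (9) and (10), $\sigma_{mn}=O_R(e^{n+Z})$. Within a sweep, $\sigma_k$ changes by at most a factor $2$. This settles the exact run, which converges by Proposition 3.

Let $\varepsilon>0$ and take $C_1$ large. Induction on $m$ gives $Z\le1$ and $q_{mn}\le\omega^\star$ for as long as the relative error at the start of each sweep is at least $1/R$. By (5), $\omega_{mn}\le2\omega^\star$, which allows the induction to continue. Since Proposition 3 bounds $m$, the relative error must fall below $1/R$. $\blacksquare$

## 4 An upper bound for arbitrary problems

We now drop (H1) and (H2). A selection rule has *period $T$* if it selects every coordinate in every $T$ consecutive steps. We also assign period $T=1$ to *greedy* rules, meaning those whose increment (3) satisfies $\Delta\ge\max_jr_j^2/A_{jj}$. Maximizing either $r_i^2/A_{ii}$ or $\Delta$ gives a greedy rule.

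**Proposition 7 (Growth and tolerance for period $T$).** Let $A$ be symmetric positive definite, let $b^Tz\ne0$, and use a rule of period $T$. For a sufficiently large absolute constant $C$, put

$$P=2nT\,\kappa(A)\,\kappa_{\max}\,\omega^\star/\hat\omega,\qquad \Gamma=P^{\,C\sqrt{\kappa_{\max}}\,T}.$$

The exact run has $|\sigma_k|\le\Gamma$ for all $k$. If $0<\zeta<1$ and $0\le\varepsilon\le\zeta^2/\Gamma^3$, then the $\varepsilon$-run reaches relative error at most $\zeta$, without breakdown, in $O(nT^2\kappa(A)\log(2/\zeta))$ steps.

**Proof.** Put $\kappa=\kappa(A)$. A diagonal change of variables leaves $\beta_k$, $\omega_k$ and the errors unchanged. We may thus assume that $A_{ii}=1$ and $A\succeq I/\kappa$. After scaling $b$ we may also assume that $\omega^\star=1$, so $\hat\omega\ge2/P$.

Set $\bar q=\zeta^2P^{-10}$. Suppose that $x^{(0)},\dots,x^{(K)}$ exist and satisfy

$$q_k\le\bar q,\qquad \operatorname{err}(x^{(k)})>\zeta .\tag{14}$$

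By (5), $\hat\omega\le\omega_k<1$ and $\operatorname{err}(x^{(k)})\le1$. We will bound $K$ and $\sigma_K$, and then show that $q_{K+1}\le\bar q$.

*Step 1: progress over one period.* Let $L=\lfloor K/T\rfloor$ and

$$h_m=\big(\omega_{\min\{(m+1)T,K\}}-\omega_{mT}\big)^{1/2},\qquad 0\le m\le L .$$

We claim that, for $m<L$,

$$\operatorname{err}(x^{(mT)})/\sqrt{n\kappa}\le\|r^{(mT)}\|_\infty\le3\sqrt T\,h_m.\tag{15}$$

The first inequality follows from $A\succeq I/\kappa$. The second is immediate for greedy rules.

For the other rules, we first bound the length of a step. If $\iota=0$, then $\|x^+-x\|_A^2=\Delta+(\beta-1)^2q$. If $\iota=1$, put $w=x-r_ie_i$. Then

$$x^+-x=-r_ie_i+(\beta-1)w,\qquad \|w\|_A^2=D+q,\qquad (\beta-1)^2D=\Delta-r_i^2 .$$

Since $|\beta-1|\sqrt q\le\sqrt q+\sqrt{q^+}$, both cases give $\|x^+-x\|_A\le\sqrt{2\Delta}+2\sqrt{\bar q}$.

A residual component changes by at most $\|x^+-x\|_A$ in one step. Its absolute value is at most $\sqrt\Delta$ when its coordinate is selected. Hence

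$$\|r^{(mT)}\|_\infty\le\sqrt{2T}\,h_m+2T\sqrt{\bar q}.$$

The last term is at most $\zeta/(2\sqrt{n\kappa})\le\frac12\|r^{(mT)}\|_\infty$, which proves (15).

By (15) and (5), each complete period multiplies $1-\omega$ by at most $1-1/(9nT\kappa)$. We obtain

$$h_m^2\ge4\bar q\quad(m<L),\qquad h_m^2\le1-\omega_{mT}\le e^{-m/(9nT\kappa)}\quad(m\le L).\tag{16}$$

As $1-\omega_{LT}\ge\zeta^2/2$, it follows that $K=O(nT^2\kappa\log(2/\zeta))$.

*Step 2: comparison with the $\ell_1$-norm.* Put $N_k=\|x^{(k)}\|_1$, so that $\sqrt{\hat\omega}\le N_k\le\sqrt{2n\kappa}$. We show that every step satisfies

$$\frac{|\beta|N}{N^+}\le1+\frac{|\alpha|}{N^+}\le\Big(\frac{\omega^+}{\omega}\Big)^3\Big(1+\frac{2\sqrt{\kappa_{\max}\Delta}}{N^+}\Big).\tag{17}$$

The first inequality is the triangle inequality. If $\iota=0$, then (1) gives $D\ge\omega/\kappa_{\max}$, so $\alpha^2=\Delta\omega/D\le\kappa_{\max}\Delta$.

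If $\iota=1$, then $|\alpha|\le|\beta|\sqrt\Delta$, which suffices when $|\beta|\le2$. When $|\beta|>2$, use $\Delta\ge(\beta-1)^2D=|\beta-1||\eta r_i|$ to get

$$\omega\le D+2|\eta r_i|\le3\Delta/|\beta-1| .$$

Then $|\beta|\le1+3\Delta/\omega\le(\omega^+/\omega)^3$, and (17) holds again.

Multiplying (17) over the steps, with $\Delta_k=\omega_k-\omega_{k-1}$, gives

$$|\sigma_K|\le P^4\prod_{k=1}^K\big(1+2\sqrt{\kappa_{\max}\Delta_k}/N_k\big).\tag{18}$$

*Step 3: earlier progress forces a large $\ell_1$-norm.* For $l<m\le L$ and $mT\le k\le K$, the first part of (16) gives

$$-(r^{(lT)})^Tx^{(k)}=\omega_k-(x^{(lT)})^TAx^{(k)}\ge\tfrac12(\omega_k-\omega_{lT})-\bar q\ge\tfrac14\sum_{p=l}^{m-1}h_p^2 .$$

Define the nondecreasing sequence

$$B_0=\sqrt{\hat\omega},\qquad B_m=\max\Big\{B_0,\ \max_{l<m}\frac1{h_l}\sum_{p=l}^{m-1}h_p^2\Big\}.$$

Hölder's inequality and (15) give $N_k\ge B_m/(12\sqrt T)$ for $mT\le k\le K$. In particular, $B_L/B_0\le12\sqrt P$.

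Over the $T$ steps of period $m$, the average of $\sqrt{T\Delta_k}$ is at most $h_m$; we pad the last period with zeros. Concavity of the logarithm and Bernoulli's inequality now turn (18) into

$$\log|\sigma_K|\le4\log P+24\sqrt{\kappa_{\max}}\,T\sum_{m=0}^L\log(1+h_m/B_m).\tag{19}$$

*Step 4: the sum in (19) is $O(\log P)$.* The terms $m=0$ and $m=L$ are each at most $\log(1+\sqrt P)$. By (16), the terms with $m\ge P^{10}$ add up to at most $1$.

Fix $1\le m\le L$ and put $G_l=\sum_{p=l}^{m-1}h_p^2$. Since $G_l\le B_mh_l$, we have $G_0\le B_m^2$ and $G_{l+1}\le G_l-G_l^2/B_m^2$. Taking reciprocals gives $G_l\le B_m^2/(l+1)$.

Let $1\le J<L$ and $J'=\min\{2J,L\}$. For $J\le m\le J'$, the Cauchy–Schwarz inequality and this bound give $H_m:=\sum_{p=J}^{m-1}h_p\le B_m$. Thus $B_m\ge\frac12(B_J+H_m)$, and

$$\sum_{m=J}^{J'-1}\log\Big(1+\frac{h_m}{B_m}\Big)\le2\sum_{m=J}^{J'-1}\log\frac{B_J+H_{m+1}}{B_J+H_m}\le2\log\frac{2B_{J'}}{B_J}.$$

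Sum over the powers of two $J<\min\{L,P^{10}\}$. The ratios telescope, so the total is $O(\log P)$. For large $C$, inequality (19) therefore gives $|\sigma_K|\le\Gamma/P^4$.

*Step 5: continuation.* Consider step $K+1$. If $\iota=0$, then $D\ge1/P$. If $\iota=1$, then $(Aw)_i=b_i$ and $|r_i|\le1$, so $\omega=b^Tw+r_ib_i\le2\|w\|_A$. Hence $D\ge\hat\omega^2/4-\bar q\ge P^{-3}$.

In either case there is no breakdown, and $|\beta|\le1+\sqrt2P^3\le P^4$. Thus $|\sigma_{K+1}|\le\Gamma$, and (4) gives $q_{K+1}\le\zeta^2/\Gamma\le\bar q$.

Since also $q_0\le\bar q$, condition (14) can fail only because the relative error has reached $\zeta$. Step 1 bounds the time at which this happens. For the exact run, let $\zeta\to0$ and note that $\beta=1$ once $x=x^\star$. $\blacksquare$

**Remark 2 (Comparison of selection rules).** Fix $\kappa_{\max}$, and let $\kappa(A)$ and $\omega^\star/\hat\omega$ be bounded by a sufficiently large fixed power of $n$. The worst growth factor under cyclic selection then lies between $\Omega(e^n)$ and $e^{O(n\log n)}$. Under greedy selection it is $n^{O(1)}$. In particular, on problem (13) the greedy method reaches relative error $1/2$ despite an initial scaling error of inverse polynomial size, whereas the cyclic method does not.

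**Remark 3 (Recomputing the stored scalar).** Proposition 5 concerns the algorithm as stated in [2], which never recomputes $\omega$. Repeating the initialization from the current iterate removes the accumulated defect at a cost of $O(n^2)$ operations, in the spirit of residual replacement [5]. By (4), the quantity that signals the need for this is $\sigma_k$, which costs one multiplication per step to monitor.

## 5 Conclusions

Controlling the condition number of each SCD step does not control the product of the scalings. Under cyclic selection this product can be of order $e^n$ on a polynomially conditioned problem, and one exponentially small error then prevents convergence. The exponent is sharp under (H1) and (H2). For a fixed threshold, greedy selection keeps the product polynomial in $n$, $\kappa(A)$ and $\omega^\star/\hat\omega$.

We have not optimized the degree of the polynomial condition number in the example. Our upper bounds treat one error in the initial scaling and are not a complete floating-point analysis. The gap between $e^n$ and $e^{O(n\log n)}$ for general matrices remains open, as does the typical growth under random selection or from a random start.
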